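\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\sgn}{sgn}

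\begin{document}

\title[The CBF value function at large amplitude]{Large-Amplitude Behaviour of the Value Function for Enstrophy Control of the Convective Brinkman--Forchheimer Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the minimization of enstrophy, control energy and terminal energy, over controls in a ball of $L^2$, for the convective Brinkman--Forchheimer equations on the $d$-dimensional torus:
$$\partial_tZ-\mu\Delta Z+(Z\cdot\nabla)Z+\alpha Z+\beta|Z|^{r-1}Z+\nabla\mathfrak p=u,\qquad\nabla\cdot Z=0.$$
Here $\mu,\alpha,\beta>0$, with $r>1$ if $d=2$, and with $r>3$, or $r=3$ and $2\beta\mu\ge1$, if $d=3$. The drag bounds the energy at positive times independently of the initial velocity. We ask whether the value function is likewise bounded along a ray $\lambda z$ of initial velocities. Put $r_2=5$ and $r_3=3$. For $r\le r_d$ and any nonzero $z$ of finite energy, we prove that bounded cost forces the uncontrolled flow to become spatially uniform as $\lambda\to\infty$. Hence the cost is unbounded on the ray of every nonzero field whose symmetries exclude a mean flow, for instance every nonzero odd field. For $r>r_d$ there are smooth fields with such symmetries and bounded cost, so both exponents are sharp. For the Kolmogorov flow the cost is of order $\lambda^{(5-r)/(r+1)}$ if $3\le r<5$ and of order $\log\lambda$ if $r=5$. The main tools are a comparison with the pure drag flow that is uniform in the amplitude, and a rigidity theorem for the self-similar profiles of that flow.
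\end{abstract}

\maketitle

\section{Introduction}

A fluid moving through a porous medium loses energy by viscous friction and by drag against the solid matrix. At high speed the drag is superlinear, and the flow quickly forgets how large it was initially. This article examines whether the optimal cost of controlling the flow forgets it too.

The model is the convective Brinkman--Forchheimer (CBF) system on $\T^d=(\R/\mathbb Z)^d$, $d\in\{2,3\}$:
\begin{equation}\label{CBF}
\left\{\begin{aligned}
\partial_tZ-\mu\Delta Z+(Z\cdot\nabla)Z+\alpha Z+\beta|Z|^{r-1}Z+\nabla\mathfrak p&=u&&\text{in }(0,T)\times\T^d,\\
\nabla\cdot Z&=0&&\text{in }(0,T)\times\T^d,\\
Z(0)&=z&&\text{in }\T^d.
\end{aligned}\right.
\end{equation}
The positive constants $\mu,\alpha,\beta$ are the Brinkman, Darcy and Forchheimer coefficients, and $r$ is the absorption exponent. We always work in one of the four cases of Table \ref{Table1}, in which \eqref{CBF} is globally well posed. The control satisfies $\|u(t)\|\le R$, where $R>0$ and $\|\cdot\|$ is the $L^2$-norm. Following Gautam and Mohan \cite{GM3}, we study the value function
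\begin{equation}\label{value}
\cV(z):=\inf_u\left\{\frac12\int_0^T\big[\|\nabla Z(t)\|^2+\|u(t)\|^2\big]\dd t+\frac12\|Z(T)\|^2\right\}.
\end{equation}
The problem is autonomous and $T>0$ is arbitrary, so nothing is lost by starting at time $0$.

The control term in \eqref{value} is bounded by the constraint, and the drag bounds the terminal term independently of $z$. Only the enstrophy can register the size of the initial velocity. This suggests the following question.
\begin{quote}
\emph{If a fixed flow pattern $z$ is started with an arbitrarily large amplitude $\lambda$, does the optimal cost $\cV(\lambda z)$ remain bounded?}
\end{quote}
We denote by $\sB$ the set of divergence-free $z\in L^2$ with $\sup_{\lambda>0}\cV(\lambda z)<\infty$.

\subsection{Value functions for NSE and related models}
Dynamic programming for the two-dimensional Navier--Stokes equations (NSE) goes back to Sritharan \cite{Sri} and to Gozzi, Sritharan and \'Swi\k{e}ch \cite{GSS}. Breiten, Kunisch and Pfeiffer \cite{BKP} analysed the value function of a stabilization problem for small data.

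For the CBF equations, well-posedness and dissipative estimates can be found in \cite{GM1,HR,KZ}, and first-order optimality conditions in the critical three-dimensional case in \cite{KC}. Gautam and Mohan characterized value functions as viscosity solutions in a class of polynomial growth \cite{GM2}, and then gave a verification theorem for \eqref{value} in \cite{GM3}. The estimates on $\cV$ in \cite{GM3} concern bounded sets of initial data. For large data the energy inequality gives $\cV(\lambda z)\le C\lambda^2$. We know of no earlier result on the actual growth.

\subsection{Main results, difficulties and strategy}
Constant fields have no enstrophy and belong to $\sB$. Put
$$r_2:=5,\qquad r_3:=3.$$
Our main result, Theorem \ref{uniform}, says that for $r\le r_d$ a flow can have bounded cost only by becoming uniform. If $z\in\sB\setminus\{0\}$, then at each positive time the distance from the uncontrolled solution with datum $\lambda z$ to the constant fields of an explicit nonzero speed tends to zero as $\lambda\to\infty$. No smoothness or symmetry of $z$ is assumed.

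We call $z$ \emph{balanced} if its symmetries exclude a mean flow (Definition \ref{balanced}). All odd fields are balanced. Theorem \ref{threshold} shows that $\sB$ contains a nonzero balanced field if and only if $r>r_d$. Theorem \ref{rates} gives the order of growth for the Kolmogorov flow when $r\ge3$.

\begin{table}[ht]
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Case}&Dimension&$r$&Nonzero balanced fields in $\sB$\\
\hline
\textbf{I}&$d=2$&$1<r\le5$&none\\
\hline
\textbf{II}&$d=2$&$r>5$&e.g.\ $(\sin2\pi x_2,0)$\\
\hline
\textbf{III}&$d=3$&$r=3$, with $2\beta\mu\ge1$&none\\
\hline
\textbf{IV}&$d=3$&$r>3$&e.g.\ $(\sin2\pi x_3,\cos2\pi x_3,0)$\\
\hline
\end{tabular}
\vskip 0.2cm
\caption{The standing assumptions and the answer for balanced data.}\label{Table1}
\end{table}

The exponents have a simple heuristic explanation. Write $a=1/(r-1)$. The drag tends to reduce a very fast flow to a constant speed of order $t^{-a}$. A smooth pattern of that speed has enstrophy $t^{-2a}$, which is integrable at $t=0$ exactly when $r>3$. On $\T^3$ there are smooth nonconstant divergence-free fields of constant speed. On $\T^2$ there are none, and one expects the direction of the flow to jump across walls. A viscous wall of width $\sqrt t$ has enstrophy $t^{-2a-1/2}$, which is integrable exactly when $r>5$. This exponent $5$ is unrelated to the restriction $r\le5$ in \cite{GM3}, which comes from a three-dimensional Sobolev embedding.

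The pressure is the obstacle to making this picture rigorous. At large amplitude the leading dynamics is the \emph{drag flow}
$$\partial_tw+\beta\mathcal P(|w|^{r-1}w)=0,$$
where $\mathcal P$ is the Helmholtz--Hodge projection. It is nonlocal and gains no derivatives. Moreover, in its own time scale it must approximate \eqref{CBF} over an interval of length $\lambda^{r-1}T$. We obtain such an approximation by using the bound on the cost at all amplitudes $2^j\lambda$ together (Proposition \ref{shadow}). This also makes the normalized drag flow precompact. Its limit points solve
\begin{equation}\label{eigen0}
\mathcal P(|U|^{r-1}U)=U,
\end{equation}
an equation of mixed type, in which the pressure could a priori sustain a variable speed. Theorem \ref{rigid} shows that it cannot do so if $U$ is slightly better than $B^{1/2}_{2,\infty}$. Bounded cost supplies this regularity when $3\le r\le5$.

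\subsection{Novelties and relation to earlier work}\leavevmode

\smallskip\noindent\textbf{Infinite amplitude without a maximum principle.}
For the scalar heat equation with absorption, infinite initial data are studied by comparison arguments \cite{MV}, which are not available for \eqref{CBF}. Convergence of homogeneous gradient flows to nonlinear eigenfunctions is known under compactness assumptions \cite{BB}. Here compactness is deduced from the cost, by a dyadic argument in the spirit of nonlinear interpolation \cite{Tar}.

\smallskip\noindent\textbf{Rigidity in the presence of a pressure.}
For $d=2$, equation \eqref{eigen0} describes critical points of the potential part of an Aviles--Giga type energy \cite{AG}. The rigidity of planar divergence-free fields that are \emph{assumed} to have unit length is known \cite{JOP,Ign,DLI}. The last step in the proof of Theorem \ref{rigid} is a short periodic version of that theory. It uses the entropies of Jin and Kohn \cite{JK} in a complex form close to that of \cite{LLP}. The new part of the theorem is that \eqref{eigen0} forces constant speed. For this we combine the commutator estimate of Constantin, E and Titi \cite{CET} with the renormalization idea of DiPerna and Lions \cite{DL}.

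\subsection{Organization of the article}
Section \ref{Sec2} fixes notation, and Section \ref{Sec3} reduces the question to the uncontrolled equation. The drag flow is introduced in Section \ref{Sec4} and compared with the CBF system in Section \ref{Sec5}. Section \ref{Sec6} proves the rigidity theorem. The main results are stated and proved in Section \ref{Sec7}, with the estimates for the Kolmogorov flow in Appendix \ref{App}.

\section{Functional framework}\label{Sec2}

\subsection{Function spaces}
Let $\HH$ be the space of divergence-free fields in $L^2(\T^d;\R^d)$, with inner product $(\cdot,\cdot)$. Let $\V:=\HH\cap H^1$ and $\X:=\HH\cap L^{r+1}$. No zero-mean condition is imposed, and the mean of $v$ is denoted by $v_{\rm av}$. Smooth divergence-free fields are dense in all three spaces. We write $\|\cdot\|_p$ for the $L^p$-norm, so that $\|v\|\le\|v\|_{r+1}$, and $\langle\cdot,\cdot\rangle$ for duality pairings. We also put
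$$v^h:=v(\cdot+h),\qquad\delta_hv:=v^h-v,\qquad\omega_v(\eta):=\sup_{|h|\le\eta}\|\delta_hv\|.$$
Recall that $\|\delta_hv\|\le|h|\,\|\nabla v\|$. Positive constants $C,c$ depend only on $d,r,\mu,\alpha,\beta,R,T$. The constants $C_z,c_z$ may also depend on $z$.

\subsection{Stokes and bilinear operators}
Let $\A=-\Delta$ on $\HH\cap H^2$, and let
$$b(v,w,\phi):=\int_{\T^d}(v\cdot\nabla)w\cdot\phi\dd x,\qquad\langle\fB(v),\phi\rangle:=b(v,v,\phi).$$
On $\V$ the form $b$ is skew-symmetric in its last two arguments. Hence, for $v,w\in\V$ and $y=v-w$,
\begin{equation}\label{bdiff}
\langle\fB(v)-\fB(w),y\rangle=b(y,w,y)=-b(y,y,w).
\end{equation}

\subsection{Nonlinear operator}
Define $\fC:\X\to\X^*$ by $\langle\fC(v),\phi\rangle:=\int_{\T^d}|v|^{r-1}v\cdot\phi\dd x$. For $v,w\in\X$ and $y=v-w$, the usual monotonicity inequality \cite[Subsection 2.4]{GM1} reads
\begin{equation}\label{mono}
\langle\fC(v)-\fC(w),y\rangle\ge\frac12\cD(v,w),\qquad\cD(v,w):=\int_{\T^d}\big(|v|^{r-1}+|w|^{r-1}\big)|y|^2\dd x.
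\end{equation}
Comparing $s^2$ with $s^{r-1}$, we also have
\begin{equation}\label{absorb}
\||v|y\|^2+\||w|y\|^2\le
\begin{cases}
\cD(v,w)+2\|y\|^2,&r\ge3,\\
\varepsilon\cD(v,w)+C_\varepsilon\|y\|^2,&r>3,\ \varepsilon>0.
\end{cases}
\end{equation}

\begin{remark}\label{tools}
Two standard facts will be used repeatedly.

(i) Suppose that $Y\in C([s,t];\HH)\cap L^2(s,t;\V)\cap L^{r+1}(s,t;\X)$ and $Y'\in L^2(s,t;\V^*)+L^{(r+1)/r}(s,t;\X^*)$. Then $\|Y\|^2$ is absolutely continuous with derivative $2\langle Y',Y\rangle$. The same holds if the spaces involving $\V$ and $\V^*$ are both omitted. Both statements follow by mollifying in $x$.

(ii) If $v_n\to v$ in $L^2$ on a set of finite measure and $(v_n)$ is bounded in $L^{r+1}$, then $v_n\to v$ in $L^r$. Hence $|v_n|^{r-1}v_n\to|v|^{r-1}v$ in $L^1$.
\end{remark}

\section{Abstract formulation and auxiliary results}\label{Sec3}

A control is admissible if it is a measurable map $u:[0,T]\to\HH$ with $\|u(t)\|\le R$ a.e. The projected form of \eqref{CBF} is
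\begin{equation}\label{state}
Z'+\mu\A Z+\fB(Z)+\alpha Z+\beta\fC(Z)=u,\qquad Z(0)=z\in\HH.
\end{equation}
We need only the theory of weak solutions, from \cite[Theorem 3.5]{GM1}; see also \cite[Proposition 3.2]{GM3}.

\begin{proposition}\label{wellposed}
In each case of Table \ref{Table1}, for $z\in\HH$ and $u\in L^2(0,T;\HH)$, problem \eqref{state} has a unique weak solution
$$Z\in C([0,T];\HH)\cap L^2(0,T;\V)\cap L^{r+1}(0,T;\X)$$
with $Z'\in L^2(0,T;\V^*)+L^{(r+1)/r}(0,T;\X^*)$. It satisfies
\begin{equation}\label{energy}
\sup_{[0,T]}\|Z\|^2+\int_0^T\big[\|\nabla Z\|^2+\|Z\|_{r+1}^{r+1}\big]\dd t\le C\Big(\|z\|^2+\int_0^T\|u\|^2\dd t\Big).
\end{equation}
\end{proposition}

From now on $Z_\lambda$ denotes the solution with $u=0$ and datum $\lambda z$, and
$$\cN(\lambda z):=\int_0^T\|\nabla Z_\lambda(t)\|^2\dd t.$$
Set
$$a:=\frac1{r-1},\qquad m(t):=\big((r-1)\beta t\big)^{-a},\qquad M(t):=\Big(\frac\beta\alpha\big(e^{(r-1)\alpha t}-1\big)\Big)^{-a}.$$
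These functions solve $m'=-\beta m^r$ and $M'=-\alpha M-\beta M^r$ with initial value $+\infty$. Testing \eqref{state} with $Z_\lambda$ gives $\frac12\ddt\|Z_\lambda\|^2+\alpha\|Z_\lambda\|^2+\beta\|Z_\lambda\|^{r+1}\le0$. Therefore
\begin{equation}\label{universal}
\|Z_\lambda(t)\|\le M(t)\le m(t),\qquad0<t\le T.
\end{equation}
For $r\ge3$ we have $a\le\frac12$. In that case $m\in L^1(0,T)$, and $m-M=O(t^{1-a})$ is bounded on $(0,T]$.

The next result shows that a bounded control cannot change the order of magnitude of a large cost.

\begin{proposition}\label{reduction}
Let $r\ge3$. For every $z\in\HH$,
$$\cV(z)\le\tfrac12\cN(z)+\tfrac12M(T)^2\qquad\text{and}\qquad\cN(z)\le C(1+\cV(z)).$$
In particular, $z\in\sB$ if and only if $\sup_{\lambda>0}\cN(\lambda z)<\infty$.
\end{proposition}

\begin{proof}
For the first bound, take $u=0$ and use \eqref{universal}. For the second, let $Z$ be the solution with an admissible control $u$, and put $Y=Z_1-Z$. By \eqref{absorb}, $\|Y\|_4^4\le2\cD(Z_1,Z)+4\|Y\|^2$. Thus
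$$|b(Y,Z,Y)|\le\|\nabla Z\|\,\|Y\|_4^2\le\frac\beta2\cD(Z_1,Z)+\beta\|Y\|^2+\frac1\beta\|\nabla Z\|^2.$$
Together with \eqref{bdiff} and \eqref{mono}, this yields
$$\frac12\ddt\|Y\|^2+\mu\|\nabla Y\|^2\le\beta\|Y\|^2+\frac1\beta\|\nabla Z\|^2+R\|Y\|,\qquad Y(0)=0.$$
Gr\"onwall's inequality and the triangle inequality give $\cN(z)\le C\big(1+\int_0^T\|\nabla Z\|^2\dd t\big)$. It remains to take the infimum over $u$.
\end{proof}

\section{The drag flow associated with the CBF equations}\label{Sec4}

In Sections \ref{Sec4}--\ref{Sec6} we assume that $r\ge3$.

\subsection{The drag flow}
We use the following results of Brezis \cite[Th\'eor\`eme 3.2, Lemme 3.3]{Bre}. Let $\Phi:\HH\to[0,\infty]$ be convex and lower semicontinuous, with dense domain. For each $z\in\HH$ there is a unique $w\in C([0,\infty);\HH)$, locally Lipschitz on $(0,\infty)$, with $w(0)=z$ and $-w'\in\partial\Phi(w)$ a.e. Moreover, if $v\in H^1(I;\HH)$ and $g\in L^2(I;\HH)$ satisfy $g\in\partial\Phi(v)$ a.e.\ on a compact interval $I$, then $\Phi(v)$ is absolutely continuous with derivative $(g,v')$.

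Taking $\Phi(v)=\frac\beta{r+1}\|v\|_{r+1}^{r+1}$, we obtain a solution of
\begin{equation}\label{drag}
w'+\beta\fC(w)=0,\qquad w(0)=z.
\end{equation}
Testing with $w$ shows that $w\in L^{r+1}(0,\infty;\X)$ and $\|w(t)\|\le m(t)$. By \eqref{mono} and Remark \ref{tools}(i), the distance in $\HH$ between two weak solutions in $C([0,T];\HH)\cap L^{r+1}(0,T;\X)$ is nonincreasing. So solutions are unique in this class, and
\begin{equation}\label{contract}
t\mapsto\|\delta_hw(t)\|\quad\text{is nonincreasing for every }h.
\end{equation}
By homogeneity, the solution with datum $\lambda z$ is $w_\lambda(t)=\lambda w(\lambda^{r-1}t)$.

\subsection{The normalized flow}
Define the \emph{profile} $U:\R\to\HH$ of $z$ by
$$w(t)=m(t)U(\tau),\qquad\tau=-\log m(t).$$
Then $\|U(\tau)\|\le1$. Since $\mathrm d\tau/\mathrm dt=\beta m^{r-1}$ and $m(\lambda^{r-1}t)=m(t)/\lambda$, we have
\begin{equation}\label{profile}
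U'=U-\fC(U),\qquad w_\lambda(t)=m(t)\,U\big(\log\lambda-\log m(t)\big).
\end{equation}
Thus large amplitudes correspond to large values of $\tau$.

\begin{proposition}\label{lyapunov}
If $z\ne0$, then
$$\sup_{\tau\ge0}\|U(\tau)\|_{r+1}<\infty,\qquad\inf_{\tau\ge0}\|U(\tau)\|>0,\qquad\int_0^\infty\|U'(\tau)\|^2\dd\tau<\infty.$$
\end{proposition}

\begin{proof}
Let $\cE(\tau):=\frac1{r+1}\|U(\tau)\|_{r+1}^{r+1}-\frac12\|U(\tau)\|^2\ge-\frac12$. The chain rule quoted above gives $\cE'=-\|U'\|^2$. This proves the first and third assertions. In the original variables,
$$\cE(\tau)=m(t)^{-2}\Big[(r-1)\,t\,\Phi(w(t))-\frac12\|w(t)\|^2\Big].$$
Since $\Phi(w)$ is integrable, $\liminf_{t\to0}t\,\Phi(w(t))=0$. Also $\|w(t)\|\to\|z\|>0$ as $t\to0$. Hence $\cE(\tau_0)<0$ for some $\tau_0<0$, and $\|U(\tau)\|^2\ge-2\cE(\tau_0)$ for all $\tau\ge\tau_0$.
\end{proof}

\begin{remark}[Parallel flows]\label{parallel}
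Let $z=(g(x_d),0)$ with $g\in C^\infty(\T;\R^{d-1})$. All fields of this form are divergence-free, so \eqref{drag} reduces to an ordinary differential equation at each point. Its solution gives
$$U(\tau)=\Theta(e^\tau z),\qquad\Theta(v):=\big(1+|v|^{r-1}\big)^{-a}v.$$
The symmetric matrix $D\Theta(v)$ has eigenvalues $(1+|v|^{r-1})^{-a}$ and $(1+|v|^{r-1})^{-1-a}$. Consequently
\begin{equation}\label{gradU}
|\nabla U(\tau)|\le|g'|\min\{e^\tau,|g|^{-1}\}.
\end{equation}
\end{remark}

\section{Comparison of the CBF system with the drag flow}\label{Sec5}

We first show that, if the cost is bounded along a ray, the drag flow approximates the CBF flow on all of $[0,T]$ with an error independent of the amplitude.

\begin{proposition}\label{shadow}
Suppose that $K:=\sup_{\lambda>0}\cN(\lambda z)<\infty$. Then
\begin{equation}\label{shadowest}
\|Z_\lambda(t)-w_\lambda(t)\|\le L:=C(1+K)^{1/2}\qquad\text{for all }\lambda>0,\ t\in[0,T].
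\end{equation}
\end{proposition}

\begin{proof}
\textbf{Step I:} \emph{Rescaling.} Fix $\lambda>0$. For $\kappa\ge1$ and $t\in[0,T]$, let
$$X_\kappa(t):=\kappa^{-1}Z_{\kappa\lambda}(\kappa^{1-r}t).$$
Then $X_1=Z_\lambda$, $X_\kappa(0)=\lambda z$, and
\begin{equation}\label{Xeq}
X_\kappa'+\beta\fC(X_\kappa)=-\kappa^{1-r}(\mu\A+\alpha)X_\kappa-\kappa^{2-r}\fB(X_\kappa).
\end{equation}
From \eqref{universal} and the definition of $K$,
\begin{equation}\label{Xest}
\|X_\kappa(t)\|\le m(t),\qquad\int_0^T\|\nabla X_\kappa\|^2\dd t\le\kappa^{r-3}K.
\end{equation}

\smallskip\noindent\textbf{Step II:} \emph{Consecutive dyadic scales.} Put
$$Y=X_\kappa-X_{2\kappa},\qquad G=\|\nabla X_\kappa\|^2+\|\nabla X_{2\kappa}\|^2,\qquad\cD=\cD(X_\kappa,X_{2\kappa}).$$
We subtract the two equations and test with $Y$. Each convective term is estimated separately by $|\langle\fB(v),Y\rangle|\le\|\nabla v\|\,\||v|Y\|$. Using \eqref{mono} and \eqref{absorb}, we find
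$$\frac12\ddt\|Y\|^2+\frac\beta2\cD\le C\kappa^{1-r}\big(G+m\|Y\|\big)+\kappa^{2-r}G^{1/2}\big(\cD+2\|Y\|^2\big)^{1/2}.$$
Since $r\ge3$, we have $\kappa^{4-2r}\le\kappa^{1-r}$. Young's inequality therefore gives
$$\ddt\|Y\|^2\le2\beta\|Y\|^2+C\kappa^{1-r}\big(G+m\|Y\|\big).$$
Let $S=\sup_{[0,T]}\|Y\|$. As $Y(0)=0$ and $m\in L^1(0,T)$, Gr\"onwall's inequality and \eqref{Xest} yield $S^2\le C\kappa^{-2}K+C\kappa^{1-r}S$. Hence
\begin{equation}\label{dyadic}
\sup_{[0,T]}\|X_\kappa-X_{2\kappa}\|\le C\kappa^{-1}(1+K)^{1/2}.
\end{equation}

\smallskip\noindent\textbf{Step III:} \emph{Passage to the limit.} Summing \eqref{dyadic} over $\kappa=2^j$, $j\ge0$, we see that $X_{2^j}$ converges in $C([0,T];\HH)$ to some $X$ with $\|X(t)-Z_\lambda(t)\|\le L$. Testing \eqref{Xeq} with $X_\kappa$ gives
$$\|X_\kappa(t)\|^2+2\beta\int_0^t\|X_\kappa\|_{r+1}^{r+1}\dd s\le\lambda^2\|z\|^2.$$
It follows that $X\in L^{r+1}(0,T;\X)$, and that the right-hand side of \eqref{Xeq} tends to zero against smooth test fields. By Remark \ref{tools}(ii), $X$ solves \eqref{drag} with datum $\lambda z$. Uniqueness gives $X=w_\lambda$.
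\end{proof}

Conversely, regularity of the drag flow bounds the enstrophy. For $v\in\HH$ with Fourier coefficients $\widehat v_k$, and $t>0$, put
$$Q_t(v):=\sum_{k\in\mathbb Z^d}\frac{4\pi^2|k|^2}{1+4\pi^2t|k|^2}\,|\widehat v_k|^2.$$
Since $\xi^{1-s}\le1+\xi$ for $\xi\ge0$ and $0<s\le1$,
\begin{equation}\label{Qs}
Q_t(v)\le t^{s-1}\|\A^{s/2}v\|^2,\qquad0<s\le1.
\end{equation}

\begin{proposition}\label{upper}
Let $z\in\HH$ and $\lambda>0$. Assume that $r>3$, or that $r=3$ and $\fB(Z_\lambda)\equiv0$. Then
$$\cN(\lambda z)\le C\Big(1+\int_0^TQ_t(w_\lambda(t))\dd t\Big).$$
\end{proposition}

\begin{proof}
Write $Z=Z_\lambda$ and $\cN=\cN(\lambda z)$. Let $J$ denote the integral on the right, which we may assume finite. The convective terms below vanish if $\fB(Z)\equiv0$, so they need to be estimated only when $r>3$.

\smallskip\noindent\textbf{Step I:} \emph{A weighted bound for $\A Z$.} The translate $Z^h$ is also an uncontrolled solution. By \eqref{bdiff} and \eqref{absorb},
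\begin{align*}
|\langle\fB(Z^h)-\fB(Z),\delta_hZ\rangle|&\le\|\nabla\delta_hZ\|\,\||Z|\delta_hZ\|\\
&\le\frac\mu2\|\nabla\delta_hZ\|^2+\frac\beta2\cD(Z^h,Z)+C\|\delta_hZ\|^2.
\end{align*}
Thus $\ddt\|\delta_hZ\|^2+\mu\|\nabla\delta_hZ\|^2\le C\|\delta_hZ\|^2$. Multiplying by $t$ and integrating, we get $\int_0^Tt\|\nabla\delta_hZ\|^2\dd t\le C|h|^2\cN$. Letting $h\to0$ along the coordinate axes gives
\begin{equation}\label{weighted}
\int_0^Tt\|\A Z\|^2\dd t\le C\cN.
\end{equation}

\smallskip\noindent\textbf{Step II:} \emph{The difference $Y=Z-w_\lambda$.} By \eqref{weighted}, and because $(Z\cdot\nabla)Z\in L^{4/3}((0,T)\times\T^d)$, we have $Y'\in L^{(r+1)/r}(s,T;\X^*)$ for every $s>0$. So we may test with $Y$ and obtain
$$\frac12\ddt\|Y\|^2+\mu\|\nabla Z\|^2+\frac\beta2\cD(Z,w_\lambda)\le\mu(\A Z,w_\lambda)+|\langle\fB(Z),Y\rangle|+\alpha m\|Y\|.$$
Inequality \eqref{absorb}, and the Cauchy--Schwarz inequality in Fourier variables, give
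\begin{align*}
|\langle\fB(Z),Y\rangle|&\le\frac\mu2\|\nabla Z\|^2+\frac\beta2\cD(Z,w_\lambda)+C\|Y\|^2,\\
|(\A Z,w_\lambda)|&\le\big(\|\nabla Z\|^2+t\|\A Z\|^2\big)^{1/2}Q_t(w_\lambda)^{1/2}.
\end{align*}
Apply Gr\"onwall's inequality from time $s$ and let $s\to0$, noting that $Y(s)\to0$ in $\HH$. With $S=\sup_{[0,T]}\|Y\|$ and \eqref{weighted}, we arrive at $S^2+\cN\le C(\cN J)^{1/2}+CS$. Since $S$ and $\cN$ are finite, $\cN\le C(1+J)$.
\end{proof}

\section{Rigidity analysis}\label{Sec6}

We now classify the stationary solutions of the first equation in \eqref{profile} that are more regular than a jump.

\begin{theorem}\label{rigid}
Let $r\ge3$ and $d\in\{2,3\}$. Suppose that $U\in\X\setminus\{0\}$ satisfies $\fC(U)=U$ in $\X^*$ and
\begin{equation}\label{half}
\liminf_{\eta\to0}\frac{\omega_U(\eta)^2}{\eta}=0.
\end{equation}
Then $|U|=1$ a.e. If $d=2$, then $U$ is constant.
\end{theorem}

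\begin{proof}
Write $\omega=\omega_U$ and $q=|U|^{r-1}-1$. All limits in $\eta$ are taken along a sequence realizing \eqref{half}. Let $\rho_\eta$ be a standard nonnegative mollifier supported in $\{|x|\le\eta/2\}$, and write $v_\eta=\rho_\eta*v$. By $\curl v$ we mean the matrix $(\partial_iv_j-\partial_jv_i)_{i,j}$.

\smallskip\noindent\textbf{Step I:} \emph{A commutator estimate.} The translate $U^h$ solves the same equation as $U$. Testing the difference with $\delta_hU$ and using \eqref{mono} gives $\cD(U^h,U)\le2\|\delta_hU\|^2$. Moreover,
$$|\delta_hq|\le(r-1)\max\{|U|,|U^h|\}^{r-2}|\delta_hU|\le(r-1)\big(1+|U|^{r-1}+|U^h|^{r-1}\big)|\delta_hU|.$$
Hence
\begin{equation}\label{mixed}
\int_{\T^d}|\delta_hq|\,|\delta_hU|\dd x\le3(r-1)\|\delta_hU\|^2.
\end{equation}
The commutator $S_\eta:=(qU)_\eta-q_\eta U_\eta$ can be written as
$$S_\eta(x)=\frac12\iint\rho_\eta(x-y)\rho_\eta(x-y')\big(q(y)-q(y')\big)\big(U(y)-U(y')\big)\dd y\dd y'.$$
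Derivatives in $x$ fall on the mollifiers, and only pairs with $|y-y'|\le\eta$ contribute. Therefore \eqref{mixed} gives
\begin{equation}\label{comm}
\|\nabla S_\eta\|_1\le C\|\nabla\rho_\eta\|_1\,\omega(\eta)^2\le C\,\frac{\omega(\eta)^2}\eta\longrightarrow0.
\end{equation}

\smallskip\noindent\textbf{Step II:} \emph{The field $q^+U$ is curl-free.} The equation says that $qU$ annihilates all smooth divergence-free fields. Thus $\curl(qU)=0$, and $\curl(q_\eta U_\eta)=-\curl S_\eta$. Since $q_\eta$ and $U_\eta$ are smooth, the field $(q_\eta)^+U_\eta$ is Lipschitz, and
$$\curl\big((q_\eta)^+U_\eta\big)=\mathbf 1_{\{q_\eta>0\}}\curl(q_\eta U_\eta)\quad\text{a.e.}$$
By \eqref{comm}, the right-hand side tends to zero in $L^1$. Also $q_\eta\to q$ in $L^{(r+1)/(r-1)}$ and $U_\eta\to U$ in $L^{r+1}$. We conclude that $\curl(q^+U)=0$ in distributions.

\smallskip\noindent\textbf{Step III:} \emph{The speed is constant.} The function
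$$W(v):=\int_0^{|v|}(s^{r-1}-1)^+s\dd s,\qquad v\in\R^d,$$
is convex and nonnegative, and it vanishes exactly on the closed unit ball. We have $\nabla W(U)=q^+U$. A curl-free field in $L^{(r+1)/r}$ is orthogonal to every divergence-free field of mean zero in $L^{r+1}$, as one sees by mollifying and using Fourier series. By convexity,
$$\int_{\T^d}W(U)\dd x\le W(U_{\rm av})+\int_{\T^d}q^+U\cdot(U-U_{\rm av})\dd x=W(U_{\rm av}).$$
Testing the equation with $U$ gives
\begin{equation}\label{nehari}
\|U\|^{r+1}\le\|U\|_{r+1}^{r+1}=\|U\|^2.
\end{equation}
So $|U_{\rm av}|\le\|U\|\le1$ and $W(U_{\rm av})=0$. It follows that $|U|\le1$ a.e. The equality in \eqref{nehari} now forces $|U|=\mathbf 1_E$ for some measurable set $E$. For each unit vector $e$,
$$\eta^{-1}\|\delta_{\eta e}\mathbf 1_E\|_1=\eta^{-1}\|\delta_{\eta e}\mathbf 1_E\|^2\le\omega(\eta)^2/\eta\longrightarrow0.$$
Hence $\nabla\mathbf 1_E=0$ in distributions. As $U\ne0$, we obtain $|U|=1$ a.e.

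\smallskip\noindent\textbf{Step IV:} \emph{The planar case.} Identify $\R^2$ with $\mathbb C$, and let $\partial=\frac12(\partial_1-i\partial_2)$ and $\bar\partial=\frac12(\partial_1+i\partial_2)$. Put $f=U_\eta$ and $\theta=1-|f|^2$. The condition $\nabla\cdot f=0$ means $\partial f=-\bar\partial\bar f$. Thus $f\bar\partial\theta=f^2\partial f-|f|^2\bar\partial f$, which can be rewritten as
$$\tfrac13\partial(f^3)-\bar\partial f=\bar\partial(\theta f)-2\theta\,\bar\partial f.$$
Since $|f|\le1=|U|$, we have $0\le\theta\le2|U-f|$. Therefore $\|\theta\|\le2\omega(\eta)$, while $\|\nabla f\|\le C\omega(\eta)/\eta$. By \eqref{half}, the right-hand side tends to zero in distributions, and so
$$\partial(U^3)=3\,\bar\partial U.$$
The symbols of $\partial$ and $\bar\partial$ have the same modulus. Hence $|\widehat{(U^3)}_k|=3|\widehat U_k|$ for $k\ne0$, and Parseval's identity gives
$$\iint_{\T^2\times\T^2}|U(x)^3-U(y)^3|^2\dd x\dd y=9\iint_{\T^2\times\T^2}|U(x)-U(y)|^2\dd x\dd y.$$
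But $|\xi^3-\zeta^3|<3|\xi-\zeta|$ for distinct $\xi,\zeta$ on the unit circle. Thus $U(x)=U(y)$ for a.e.\ $(x,y)$.
\end{proof}

\begin{remark}
Condition \eqref{half} holds for every $U\in H^{1/2}$. It cannot be weakened to $\omega_U(\eta)^2=O(\eta)$. Indeed, $\mathbf 1_{(0,1/2)}(x_d)e_1$ and $\sgn(\sin2\pi x_d)e_1$ satisfy this bound and solve $\fC(U)=U$.
\end{remark}

\section{Large-amplitude results for the value function}\label{Sec7}

We begin by relating bounded cost to the profile. The first two parts of the next theorem show that, up to the endpoint, the relevant regularity is $2/(r-1)$ derivatives in $L^2$.

\begin{theorem}\label{criterion}
In the setting of Table \ref{Table1}, let $r\ge3$, let $z\in\HH\setminus\{0\}$, and let $U$ be its profile.
\begin{enumerate}
\item[(i)] If $z\in\sB$, then $\|\delta_hU(\tau)\|\le C_z|h|^{2/(r-1)}$ for all $\tau\in\R$ and $h\in\R^d$. In particular, $U(\R)$ is precompact in $\HH$.
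\item[(ii)] If $r>3$ and $U(\R)$ is bounded in $H^s$ for some $s>2/(r-1)$, then $z\in\sB$.
\item[(iii)] If $z\in\sB$ and $r\le5$, then every limit point $U_*$ of $U(\tau)$ in $\HH$, as $\tau\to\infty$, satisfies $|U_*|=1$ a.e. If moreover $r\le r_d$, then $U_*$ is constant.
\end{enumerate}
\end{theorem}

\begin{proof}
When $z\in\sB$, Propositions \ref{reduction} and \ref{shadow} provide the constants $K$ and $L$.

\smallskip\noindent\textbf{Proof of (i).} Given $\lambda>0$ and $t\in(0,T]$, choose $s\in(0,t)$ with $\|\nabla Z_\lambda(s)\|^2\le K/t$. By \eqref{contract} and \eqref{shadowest},
$$\|\delta_hw_\lambda(t)\|\le\|\delta_hw_\lambda(s)\|\le2L+|h|(K/t)^{1/2}.$$
For $0<|h|\le\sqrt T$, take $t=|h|^2$ and $\lambda=e^\tau m(t)$. Then \eqref{profile} gives
$$\|\delta_hU(\tau)\|\le(2L+\sqrt K)/m(|h|^2)=C_z|h|^{2a}.$$
For larger $h$, use $\|U\|\le1$. Precompactness follows from the Kolmogorov--Riesz theorem.

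\smallskip\noindent\textbf{Proof of (ii).} Since $2a<1$, we may assume $2a<s\le1$. By \eqref{profile} and \eqref{Qs}, $Q_t(w_\lambda(t))\le C_zt^{s-1-2a}$ for all $\lambda$. This is integrable on $(0,T)$. Now apply Propositions \ref{upper} and \ref{reduction}.

\smallskip\noindent\textbf{Proof of (iii).} Let $\tau_n\to\infty$ and $U(\tau_n)\to U_*$. By Proposition \ref{lyapunov}, $U_*\in\X\setminus\{0\}$, and $U(\tau_n+\sigma)\to U_*$ in $\HH$ locally uniformly in $\sigma\in\R$. Integrating the first equation of \eqref{profile} over $[\tau_n,\tau_n+1]$ and using Remark \ref{tools}(ii), we find $\fC(U_*)=U_*$. With $\lambda_n=e^{\tau_n}$, the second equation gives
\begin{equation}\label{wlimit}
w_{\lambda_n}(t)\to m(t)U_*\quad\text{in }\HH,\text{ locally uniformly for }t\in(0,T].
\end{equation}

At the endpoints $r=3$ and $r=5$ we need slightly more regularity than (i) provides. By \eqref{universal}, $(Z_{\lambda_n})$ is bounded in $L^2(s,T;\V)$ for each $s>0$. A diagonal subsequence converges weakly in all these spaces to some $Z_*$. By weak lower semicontinuity, \eqref{shadowest} and \eqref{wlimit},
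$$\int_0^T\|\nabla Z_*\|^2\dd t\le K,\qquad\|Z_*(t)-m(t)U_*\|\le L\quad\text{for a.e. }t.$$
Since $1/t$ is not integrable at $0$, there are times $t_j\to0$ at which the second bound holds and $t_j\|\nabla Z_*(t_j)\|^2\to0$. The fields $v_j:=Z_*(t_j)/m(t_j)$ then satisfy
\begin{equation}\label{approx}
\|v_j-U_*\|\le C_zt_j^a,\qquad\|\nabla v_j\|\le\varepsilon_jt_j^{a-1/2},\qquad\varepsilon_j\to0.
\end{equation}
Increasing $\varepsilon_j$ if necessary, we may assume $\varepsilon_j\ge t_j^{1/4}$. Then $\eta_j:=t_j^{1/2}/\varepsilon_j\to0$, and
$$\omega_{U_*}(\eta_j)\le2\|v_j-U_*\|+\eta_j\|\nabla v_j\|\le C_zt_j^a,\qquad\frac{\omega_{U_*}(\eta_j)^2}{\eta_j}\le C_z\varepsilon_jt_j^{2a-1/2}.$$
The last quantity tends to zero, because $r\le5$ means $2a\ge\frac12$. Theorem \ref{rigid} shows that $|U_*|=1$, and that $U_*$ is constant if $d=2$. Finally, if $d=3$ and $r=3$, then $a=\frac12$. In this case \eqref{approx} gives $\nabla v_j\to0$, so $U_*$ is again constant.
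\end{proof}

We can now prove the main result.

\begin{theorem}\label{uniform}
Assume that $d=2$ and $1<r\le5$, or that $d=3$, $r=3$ and $2\beta\mu\ge1$. Let $z\in\HH\setminus\{0\}$ satisfy $\sup_{\lambda>0}\cV(\lambda z)<\infty$. Then for every $t\in(0,T]$ the uncontrolled solutions satisfy
\begin{equation}\label{uniformest}
\lim_{\lambda\to\infty}\left[\min_{e\in\R^d,\,|e|=1}\|Z_\lambda(t)-M(t)e\|^2+\int_t^T\|\nabla Z_\lambda(s)\|^2\dd s\right]=0.
\end{equation}
If $r<3$, then $z$ itself is constant.
\end{theorem}

\begin{proof}
\textbf{Case I:} \emph{$r\ge3$.} It suffices to show that every sequence $\lambda_n\to\infty$ has a subsequence along which \eqref{uniformest} holds. By Theorem \ref{criterion}, we may assume that $U(\log\lambda_n)$ converges to a constant unit vector $e$. Put $Y_n=Z_{\lambda_n}-Me$. From \eqref{shadowest} and \eqref{wlimit},
$$\limsup_{n\to\infty}\|Y_n(s)\|\le L':=L+\sup_{(0,T]}(m-M)\qquad\text{for every }s\in(0,T].$$
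The field $Me$ solves the uncontrolled equation on $(0,T]$ and has zero gradient. By \eqref{bdiff} and \eqref{mono},
\begin{equation}\label{flush}
\ddt\|Y_n\|^2+2\mu\|\nabla Z_{\lambda_n}\|^2+\beta M^{r-1}\|Y_n\|^2\le0.
\end{equation}
Thus, for $0<s<t$,
$$\limsup_{n\to\infty}\|Y_n(t)\|^2\le(L')^2\exp\Big(-\beta\int_s^tM(\sigma)^{r-1}\dd\sigma\Big).$$
The integral diverges as $s\to0$, so $Y_n(t)\to0$. Integrating \eqref{flush} over $[t,T]$ handles the second term in \eqref{uniformest}.

\smallskip\noindent\textbf{Case II:} \emph{$d=2$ and $1<r<3$.} Suppose that $z$ is not constant. Choose a smooth divergence-free $\phi$ with $\phi_{\rm av}=0$ and $(z,\phi)=1$. Let $\lambda\ge1$, and let $Z$ start from $\lambda z$ under any admissible control. We test \eqref{state} with $\phi$ and move all spatial derivatives onto $\phi$. By \eqref{energy} and H\"older's inequality,
$$|(Z(t),\phi)-\lambda|\le C_z\lambda^2t+C_z\int_0^t\|Z\|_r^r\dd s\le C_z\lambda^2t+C_zt^{\frac1{r+1}}\lambda^{\frac{2r}{r+1}}.$$
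For $t\le c_z\lambda^{-\max\{1,r-1\}}$, the right-hand side is at most $\lambda/2$. Since $\phi_{\rm av}=0$, Poincar\'e's inequality gives $\|\nabla Z(t)\|\ge c_z\lambda$ for a.e.\ such $t$. Hence $\cV(\lambda z)\ge c_z\lambda^{\min\{1,3-r\}}$, contrary to the hypothesis.

So $z$ is constant. Then $Z_\lambda(t)=y(t)z/|z|$, where
$$y(t)^{1-r}=M(t)^{1-r}+e^{(r-1)\alpha t}(\lambda|z|)^{1-r},$$
and \eqref{uniformest} follows.
\end{proof}

The CBF equations do not preserve the condition $z_{\rm av}=0$. They do preserve the following stronger condition.

\begin{definition}\label{balanced}
A \emph{symmetry} of $z\in\HH$ is a pair $(O,x_0)$, with $O$ a signed permutation matrix and $x_0\in\T^d$, such that $z(Ox+x_0)=Oz(x)$ a.e. We call $z$ \emph{balanced} if no nonzero vector is fixed by the matrices $O$ of all its symmetries.
\end{definition}

Odd fields are balanced, since one can take $O=-I$. An example is the Kolmogorov flow $z_{\rm K}:=\sin(2\pi x_d)e_1$, for which we can find the order of the cost. We write $\asymp$ for two-sided bounds with positive constants independent of $\lambda$.

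\begin{theorem}\label{rates}
In the setting of Table \ref{Table1}, let $r\ge3$. As $\lambda\to\infty$,
$$\cV(\lambda z_{\rm K})\asymp\lambda^{\frac{5-r}{r+1}}\quad\text{if }3\le r<5,\qquad\cV(\lambda z_{\rm K})\asymp\log\lambda\quad\text{if }r=5.$$
If $r>5$, then $z_{\rm K}\in\sB$.
\end{theorem}

The proof is given in Appendix \ref{App}. We can now identify the critical exponents.

\begin{theorem}\label{threshold}
In the setting of Table \ref{Table1}, the following hold for all $R,T>0$.
\begin{enumerate}
\item[(i)] If $r\le r_d$, then $\limsup_{\lambda\to\infty}\cV(\lambda z)=\infty$ for every nonzero balanced $z\in\HH$.
\item[(ii)] If $r>r_d$, then there is a smooth nonzero balanced $z$ with $\sup_{\lambda>0}\cV(\lambda z)<\infty$. For this $z$, \eqref{uniformest} fails at every $t\in(0,T]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $z$ be balanced. By uniqueness, every symmetry of $z$ is a symmetry of $Z_\lambda(t)$. The mean of $Z_\lambda(t)$ is therefore fixed by all the matrices $O$, and so it is zero. Hence $\|Z_\lambda(t)-M(t)e\|\ge M(t)$ for each unit vector $e$, and \eqref{uniformest} fails.

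\smallskip\noindent\textbf{Proof of (i).} Theorem \ref{uniform} now gives $z\notin\sB$. By \eqref{energy}, $\cV(\lambda z)$ is bounded on bounded sets of $\lambda$, so the upper limit is infinite.

\smallskip\noindent\textbf{Proof of (ii).} For $d=2$, take $z_{\rm K}$ and apply Theorem \ref{rates}. For $d=3$, fix $\varepsilon\ne0$ and take
\begin{equation}\label{helical}
z=(\sin2\pi x_3,\ \varepsilon\cos2\pi x_3,\ 0).
\end{equation}
This field has the symmetries $(\operatorname{diag}(-1,-1,1),e_3/2)$ and $(\operatorname{diag}(-1,1,-1),0)$, so it is balanced. It has no zeros, so \eqref{gradU} shows that its profile is bounded in $H^1$. As $r>3$, Theorem \ref{criterion}(ii) gives $z\in\sB$.
\end{proof}

\begin{remark}
For $d=3$ and $3<r\le5$, both behaviours occur among balanced fields. The field \eqref{helical} has bounded cost for every $\varepsilon\ne0$ and unbounded cost for $\varepsilon=0$.
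\end{remark}

\begin{remark}
For $d=2$ and $3<r\le5$, Theorem \ref{threshold}(i) cannot be improved to a power lower bound, even for smooth odd data. Take $z=g(x_2)e_1$ with $g=\sgn(\xi)e^{-1/|\xi|}$, where $\xi=\sin2\pi x_2$. Then $|g'|\le2\pi|g|\log^2|g|$. Treating the cases $|g|\ge(2+e^\tau)^{-2}$ and $|g|<(2+e^\tau)^{-2}$ separately in \eqref{gradU}, we get $|\nabla U(\tau)|\le C\log^2(2+e^\tau)$. Propositions \ref{upper} and \ref{reduction}, with \eqref{Qs} for $s=1$, give $\cV(\lambda z)\le C\log^4(2+\lambda)$.
\end{remark}

\begin{remark}
Two questions remain open for $3\le r\le r_d$. We have not shown that the upper limit in Theorem \ref{threshold}(i) is always a limit. We also do not know whether a nonzero field of mean zero that is not balanced can belong to $\sB$. By Theorem \ref{uniform}, such a field would have to generate a uniform stream through the action of the drag.
\end{remark}

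\appendix
\section{Some estimates for the Kolmogorov flow}\label{App}

\begin{proof}[Proof of Theorem \ref{rates}]
By Proposition \ref{reduction}, it suffices to estimate $\cN(\lambda z_{\rm K})$. By uniqueness, $Z_\lambda=f(t,x_d)e_1$, where $f$ is the classical periodic solution of
\begin{equation}\label{scalar}
f_t-\mu f_{yy}+\alpha f+\beta|f|^{r-1}f=0,\qquad f(0,y)=\lambda\sin2\pi y.
\end{equation}
In particular $\fB(Z_\lambda)=0$. By Remark \ref{parallel}, $w_\lambda=\varphi(t,x_d)e_1$ with
$$\varphi(t,y)=m(t)\,\Theta\big(\lambda\sin(2\pi y)/m(t)\big),$$
where $\Theta$ now acts on real numbers. It is increasing, and $|\Theta|\le1$. Put $t_\lambda:=\lambda^{-2/(1+2a)}$ and $T_0:=\min\{T,1/36\}$. We take $\lambda$ so large that $t_\lambda<T_0$.

\smallskip\noindent\textbf{Step I:} \emph{Upper bound.} We have $\|\varphi_y\|_1\le4m$ and $\|\varphi_y\|_\infty\le2\pi\lambda$. Hence $Q_t(w_\lambda)\le\|\varphi_y\|^2\le C\lambda t^{-a}$. Also $|\widehat\varphi_k|\le Cm/|k|$ for $k\ne0$, and so
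$$Q_t(w_\lambda)\le Cm^2\sum_{k\ge1}\frac1{1+4\pi^2tk^2}\le Ct^{-2a-1/2}.$$
We use the first bound for $t<t_\lambda$ and the second for $t>t_\lambda$. Since $\lambda t_\lambda^{1-a}=t_\lambda^{1/2-2a}$, Proposition \ref{upper} gives
\begin{equation}\label{Kupper}
\cN(\lambda z_{\rm K})\le C\Big(1+t_\lambda^{1/2-2a}+\int_{t_\lambda}^Tt^{-2a-1/2}\dd t\Big).
\end{equation}

\smallskip\noindent\textbf{Step II:} \emph{Lower bound.} By symmetry, $f$ vanishes at $y=0$ and $y=\frac12$. Let $P_t$ be the semigroup generated by $\mu\partial_y^2-\alpha$ on $(0,\frac12)$ with Dirichlet conditions, and set $\psi(t):=P_t\varphi(t)\ge0$. The kernel of $P_t$ is nonnegative and has mass at most one. As $\varphi_t=-\beta\varphi^r$ on $(0,\frac12)$, Jensen's inequality gives
$$\psi_t-\mu\psi_{yy}+\alpha\psi=-\beta P_t(\varphi^r)\le-\beta\psi^r.$$
Thus $\psi$ is a subsolution of \eqref{scalar} on $(0,\frac12)$, with the same initial and boundary values as $f$. The scalar comparison principle gives $f\ge\psi$ there.

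Let $t_\lambda\le t\le T_0$. Then $\lambda\sqrt t/m(t)\ge c$, so $\varphi(t,\cdot)\ge c\,m(t)$ on $[\sqrt t,2\sqrt t]$. The Dirichlet heat kernel of $(0,\frac12)$ dominates that of $(0,3\sqrt t)$. By scaling, it follows that $\big(P_t\mathbf 1_{[\sqrt t,2\sqrt t]}\big)(\sqrt t)\ge c$. Hence $f(t,\sqrt t)\ge c\,t^{-a}$. Since $f(t,0)=0$, the Cauchy--Schwarz inequality gives $\|f_y(t)\|^2\ge c\,t^{-2a-1/2}$. Therefore
\begin{equation}\label{Klower}
\cN(\lambda z_{\rm K})\ge c\int_{t_\lambda}^{T_0}t^{-2a-1/2}\dd t.
\end{equation}

Finally, $t_\lambda^{1/2-2a}=\lambda^{(5-r)/(r+1)}$. The exponent $2a+\frac12$ is greater than, equal to or less than $1$ according as $r<5$, $r=5$ or $r>5$. The three assertions now follow from \eqref{Kupper} and \eqref{Klower}, with \eqref{energy} covering bounded $\lambda$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AG} P. Aviles and Y. Giga, A mathematical problem related to the physical theory of liquid crystal configurations, \emph{Proc. Centre Math. Anal. Austral. Nat. Univ.} \textbf{12} (1987).

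\bibitem{BKP} T. Breiten, K. Kunisch and L. Pfeiffer, Feedback stabilization of the two-dimensional Navier--Stokes equations by value function approximation, arXiv:1902.00394.

\bibitem{Bre} H. Brezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, Amsterdam, 1973.

\bibitem{BB} L. Bungert and M. Burger, Asymptotic profiles of nonlinear homogeneous evolution equations of gradient flow type, \emph{J. Evol. Equ.} \textbf{20} (2020).

\bibitem{CET} P. Constantin, W. E and E. S. Titi, Onsager's conjecture on the energy conservation for solutions of Euler's equation, \emph{Comm. Math. Phys.} \textbf{165} (1994).

\bibitem{DLI} C. De Lellis and R. Ignat, A regularizing property of the 2D-eikonal equation, \emph{Comm. Partial Differential Equations} \textbf{40} (2015).

\bibitem{DL} R. J. DiPerna and P.-L. Lions, Ordinary differential equations, transport theory and Sobolev spaces, \emph{Invent. Math.} \textbf{98} (1989).

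\bibitem{GM1} S. Gautam and M. T. Mohan, On the convective Brinkman--Forchheimer equations, \emph{Dyn. Partial Differ. Equ.} \textbf{22} (2025); arXiv:2412.20940.

\bibitem{GM2} S. Gautam and M. T. Mohan, Optimal control of convective Brinkman--Forchheimer equations: dynamic programming equation and viscosity solutions, arXiv:2505.07095.

\bibitem{GM3} S. Gautam and M. T. Mohan, A verification theorem for an optimal control problem governed by the convective Brinkman--Forchheimer equations, arXiv:2606.27312.

\bibitem{GSS} F. Gozzi, S. S. Sritharan and A. \'Swi\k{e}ch, Viscosity solutions of dynamic-programming equations for the optimal control of the two-dimensional Navier--Stokes equations, \emph{Arch. Ration. Mech. Anal.} \textbf{163} (2002).

\bibitem{HR} K. W. Hajduk and J. C. Robinson, Energy equality for the 3D critical convective Brinkman--Forchheimer equations, \emph{J. Differential Equations} \textbf{263} (2017).

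\bibitem{Ign} R. Ignat, Two-dimensional unit-length vector fields of vanishing divergence, \emph{J. Funct. Anal.} \textbf{262} (2012).

\bibitem{JOP} P.-E. Jabin, F. Otto and B. Perthame, Line-energy Ginzburg--Landau models: zero-energy states, \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci.} (5) \textbf{1} (2002).

\bibitem{JK} W. Jin and R. V. Kohn, Singular perturbation and the energy of folds, \emph{J. Nonlinear Sci.} \textbf{10} (2000).

\bibitem{KZ} V. K. Kalantarov and S. Zelik, Smooth attractors for the Brinkman--Forchheimer equations with fast growing nonlinearities, arXiv:1101.4070.

\bibitem{KC} K. Kinra and F. Cipriano, Optimal control problem associated with three-dimensional critical convective Brinkman--Forchheimer equations, arXiv:2601.15242.

\bibitem{LLP} X. Lamy, A. Lorent and G. Peng, Rigidity of a non-elliptic differential inclusion related to the Aviles--Giga conjecture, \emph{Arch. Ration. Mech. Anal.} \textbf{238} (2020).

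\bibitem{MV} M. Marcus and L. V\'eron, Initial trace of positive solutions of some nonlinear parabolic equations, \emph{Comm. Partial Differential Equations} \textbf{24} (1999).

\bibitem{Sri} S. S. Sritharan, Dynamic programming of the Navier--Stokes equations, \emph{Systems Control Lett.} \textbf{16} (1991).

\bibitem{Tar} L. Tartar, Interpolation non lin\'eaire et r\'egularit\'e, \emph{J. Funct. Anal.} \textbf{9} (1972).

\end{thebibliography}
\end{document}
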